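# Small-Space Computation of Walk-Sums and Inference in Walk-Summable Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that absolute convergence of walk-sums reduces the memory needed to evaluate them. For a weighted directed graph on $n$ nodes whose absolute walk-sums are polynomially bounded, we compute all walk-sums to inverse-polynomial accuracy, deterministically, in space $O(\log^{3/2} n\,\log\log n)$. The bound for general matrix inversion is $O(\log^2 n)$. In the same space and to the same accuracy we obtain the means, covariances and log-determinant of any normalized Gaussian model that is walk-summable with an inverse-polynomial margin, and the spectral radius of any undirected graph. We also decide directed reachability when polynomially many walks leave the source, which improves the $O(\log^2 n/\log\log n)$ bound of Allender and Lange. The running time is quasi-polynomial.

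## 1 Introduction

The covariance of two variables in a Gaussian graphical model can be expanded as a sum over the walks that join them. Johnson, Malioutov and Willsky [1] called a model *walk-summable* when this sum converges absolutely. They showed that loopy belief propagation then converges, but that it misses some of the walks needed for the variances. They proposed two remedies: algorithms that collect more walks, and sampling of random walks. A walk can be followed while remembering little more than its current node. We ask how much memory is needed to collect *all* of the walks.

An $n\times n$ matrix can be inverted in space $O(\log^2 n)$ [3]. Less suffices when the edge weights are transition probabilities. For stochastic matrices, Saks and Zhou [4] obtained inverse-polynomial accuracy in space $O(\log^{3/2}n)$; see also [5]. Undirected and Eulerian Laplacian systems can be solved in nearly logarithmic space [6, 7]. A walk-summable model becomes diagonally dominant after its variables are rescaled [2]. However, the natural rescaling is itself a vector of walk-sums, so these algorithms cannot be applied until the problem has been solved. The difficulty is already present for directed graphs with unit weights and polynomially many walks. There the best space bound we know of is $O(\log^2 n/\log\log n)$, from Allender and Lange's 1998 paper [8] together with [9]. Apers and Edenhofer [10] put forward reachability with few paths as a candidate for separating quantum from classical logarithmic space.

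Our main result (Proposition 5) removes the need for a probabilistic normalization. If the absolute walk-sums of a rational matrix are at most $\Gamma$, then its walk-sums can be computed within $\varepsilon$ in space

$$O(\log^{3/2}N\,\log\log N),\qquad N=\max(\text{input length},\,\Gamma,\,1/\varepsilon). \tag{1}$$

The matrix may be signed and non-symmetric. For polynomial $N$, we know of no earlier classical algorithm, deterministic or randomized, with an exponent below 2 for this problem or for the applications in Proposition 6. The result concerns memory only: the running time is quasi-polynomial and the constants are large.

The proof eliminates nodes gradually. Most nodes that cannot be eliminated yield a certificate that their walk-sum is larger than its current estimate, and this cannot happen often. Several of our tools are known. We sparsify with the zig-zag product [11] and evaluate it in place as in [12]. We raise precision by Richardson iteration [6, 7], alternating it with low-precision computation as in [13, 14]. Nodes are copied to regularize a graph in [15], and scalings are found gradually, for the sake of time, in [16]. The new ingredient is the elimination rule of Section 5, which discovers the scaling inside the low-precision computation.

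## 2 Preliminaries

A Gauss-Markov model on $V=\{1,\dots,n\}$ has density proportional to $\exp\{-\frac12x^\top Jx+h^\top x\}$, with $J\succ0$. Its covariance is $P=J^{-1}$ and its mean is $Ph$. The model is *normalized* if $J=I-R$ with $R$ zero on the diagonal.

For any square matrix $R$, symmetric or not, the weight of a walk is the product of the entries of $R$ along it. Let $\bar R=(|R_{ij}|)$. The *walk-sum* from $i$ to $j$ and the *absolute walk-sum* from $i$ are

$$\rho(\mathcal W_{i\to j})=\sum_{l\ge0}(R^l)_{ij},\qquad \phi_i=\sum_{l\ge0}(\bar R^l\mathbf 1)_i\in[1,\infty]. \tag{2}$$

A normalized model is walk-summable if the spectral radius $\varrho(\bar R)$ is less than 1, and then $P_{ij}=\rho(\mathcal W_{i\to j})$. If $\varrho(\bar R)\le1-\delta$, then $\phi_i\le\sqrt n/\delta$.

*Example 1.* The usual sampler steps from $i$ to $j$ with probability $|R_{ij}|/s_i$, where $s=\bar R\mathbf 1$, and multiplies its weight by $\pm s_i$. The second moments of its $l$-step weight are $(\operatorname{diag}(s)\bar R)^l\mathbf 1$. On a 4-node chain with edge weights $.61$ we have $\varrho(\bar R)\approx.987$, but $\varrho(\operatorname{diag}(s)\bar R)\approx1.017$. The model is walk-summable, yet these moments grow exponentially.

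We write $[d]$ for the diagonal matrix of a vector $d$. Inequalities, and products and quotients of vectors, are entrywise, with $0\cdot\infty=0$. Logarithms are binary, except in log-determinants, and $\|\cdot\|$ is the spectral norm. We use the *Schur test*: if $X\ge0$, $v>0$, $Xv\le\gamma v$ and $X^\top v\le\gamma v$, then $\|X\|\le\gamma$.

**Space-Bounded Computation** The input is read-only, the output is write-only, and space counts the bits of working memory. We use three standard facts.

- **(F1)** A composition of $k$ maps, each computable in space $s\ge\log N$ with outputs of length $N^{O(1)}$, is computable in space $O(ks)$. Intermediate bits are recomputed when needed.
- **(F2)** Iterated sums and products, comparison and rounding of rationals are computable in logarithmic space [17]. Hence a product of $O(\log N)$ matrices, each with a description of length $N^{O(1)}$, is computable in space $O(\log N\log\log N)$.
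- **(F3)** For all $d,k$ there are strings $\xi_c\in\{0,1\}^d$, indexed by $c\in\{0,1\}^{2k}$ and computable in space $O(k+\log d)$, with the following property [18]. The symmetric operator $(Qf)(a)=4^{-k}\sum_cf(a\oplus\xi_c)$ is within $d/2^k$, in spectral norm, of averaging over $\{0,1\}^d$.

We may assume that $N$ exceeds a large absolute constant. Throughout,

$$\ell=\lceil\sqrt{\log N}\,\rceil,\quad L=2^\ell,\quad T=2^{22}\ell,\quad \Lambda=2^{15T},\quad \eta=\Lambda^{-25}. \tag{3}$$

Thus $\log\Lambda$ and $\log(1/\eta)$ are $O(\ell)$.

## 3 Partial Elimination of Nodes

For a matrix $X\ge0$ and a vector $d\ge0$, define

$$\mathcal S(X,d)=\sum_{l\ge0}(X[d])^lX. \tag{4}$$

This is the sum over walks of positive length in which each interior visit to a node $i$ contributes an extra factor $d_i$. When $d$ is the indicator of a set, (4) gives the edges created by Gaussian elimination of that set. A fractional $d_i$ eliminates a fraction of node $i$.

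**Proposition 1 (Partial elimination)** *For non-negative matrices and vectors:*

*(i) $\mathcal S(\mathcal S(X,d),d')=\mathcal S(X,d+d')$.*

*(ii) If $X[\theta]f\le f$ and $\theta'\le\theta$, then $\mathcal S(X,\theta-\theta')[\theta']f\le f$. Here $f$ may have infinite entries.*

*(iii) If $\tilde X\le X$ and $S=\mathcal S(X,d)$ is finite, then*
$$0\le S-\mathcal S(\tilde X,d)\le(I+S[d])(X-\tilde X)(I+[d]S).$$

*Proof.* (i) Expand each factor $d_i+d_i'$, and cut the walk at the visits where $d'$ is chosen. (ii) With $d=\theta-\theta'$ we have $f\ge X[\theta']f+X[d]f$. Substitute this inequality into its last term repeatedly. (iii) Expand each step as $\tilde X+(X-\tilde X)$. The difference consists of the terms that use $X-\tilde X$ at least once, and the right side counts each of them at least once. $\diamond$

We will maintain a pair $(E,\theta)$ for which $\mathcal S(E,\theta)$ is nearly the desired matrix of walk-sums. By (i), we may lower $\theta$ to $\theta-d$ if we replace $E$ by $\mathcal S(E,d)$. Once $\theta$ is tiny, $E$ is the answer. We will also maintain a lower bound $r\le\phi$, justified by (ii). Each stage of the algorithm reduces $\sum_i\theta_i/r_i$ by a factor of order $L$, so $O(\ell)$ stages suffice. The next two sections implement a stage in space $O(\log N\log\log N)$.

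## 4 Recursive Walk-Sum Calculations on Sparse Lifts

A recursive matrix product normally stores one node, or $\log N$ bits, at each level. Here we store only $O(\ell)$ bits per level, by making every step reversible and accepting errors of size $2^{-\Theta(\ell)}$.

*Lifts.* A *lift* of a finite set $\Omega$ is a set $\Omega\times\{0,1\}^d$. The *fiber* of $u\in\Omega$ is $\{u\}\times\{0,1\}^d$. We identify a vector on $\Omega$ with the corresponding fiber-constant vector. We identify a matrix $X$ with the matrix whose entries between the fibers of $u$ and $v$ all equal $2^{-d}X_{uv}$. These identifications preserve spectral norms, transposes, and the products $Xx$, $[x]X$ and $XY$. The symbol $I$ always means the identity on the current set.

*Routines.* We construct a sequence of sets, each a lift of the one before. A single *register* holds an element of the last set, so its prefixes are elements of the earlier sets. A *routine* on one of these sets takes an argument of $O(\ell)$ bits and does one of two things:

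- it applies a permutation of that set to the prefix; or
- it returns a dyadic rational of $O(\ell)$ bits, determined by the prefix and the argument, and leaves the register as it found it.

A routine has $O(\ell)$ private bits and may call earlier routines. It may also use $O(\log N)$ bits of shared scratch space, which are not preserved across calls. No routine appears twice on the call stack. Hence $k$ routines run in space $O(k\ell+\log N)$ in addition to the register.

A vector is *accessible* if a routine returns its entries. A matrix $X\ge0$ is *accessible* if

$$X=\sum_c[w_c]\Pi_c, \tag{5}$$

where $c$ ranges over strings of $O(\ell)$ bits, $w_c\ge0$, $\Pi_c$ is the matrix of a permutation $u\mapsto\pi_c(u)$, and there are routines for $w_c$, $\pi_c$ and $\pi_c^{-1}$ with argument $c$.

If $X,Y,x$ are accessible and non-negative, then $O(1)$ more routines make $X+Y$, $XY$, $[x]X$, $Xx$ and $X^\top x$ accessible. For products, the terms are indexed by pairs $(c,c')$. To evaluate $Xx$, loop over $c$: read $w_c$, apply $\pi_c$, read $x$, and apply $\pi_c^{-1}$. The other cases are similar. These operations lengthen the indices and weights by a constant factor. The next result resets their lengths.

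**Proposition 2 (Sparse lifts)** *Let $X\ge0$ be accessible, with row and column sums at most $\Lambda^3$. Let $x,y$ be accessible, with entries in $[0,\Lambda]$. With $O(1)$ more routines and $O(\ell)$ more register bits, we obtain an accessible $\hat X\ge0$ on a lift such that*

$$\|\hat X-X\|\le\eta,\qquad \hat Xx\le Xx+\eta\mathbf 1,\qquad \hat X^\top y\le X^\top y+\eta\mathbf 1. \tag{6}$$

*The number of terms of $\hat X$ and their possible weights depend only on $N$. The same holds, with $O(\log N)$ more register bits, if $x=y=\mathbf 1$ and $X$ is instead given explicitly by $N^{O(1)}$ bits.*

*Proof.* Round the weights in (5) down to multiples of $\upsilon=2\Lambda^3/2^d$, obtaining $X^\circ\le X$. Any sufficiently large $d=O(\ell)$ gives $\|X-X^\circ\|\le\eta/2$. Regard $X^\circ$ as a multigraph with edges of weight $\upsilon$. At most $2^{d-1}$ edges leave or enter a node.

Divide each fiber into $2^{d-1}$ out-slots and $2^{d-1}$ in-slots. At each node, assign the outgoing and incoming edges to slots in order of $c$, keeping parallel copies in order. Let $\sigma$ be the involution that exchanges the two slots of each edge and fixes the unused slots.

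The map $\sigma$ is a routine. From an out-slot, accumulate the rounded weights to find the index $c$ and the copy number of its edge, if there is one. Apply $\pi_c$. Then, for each $c'<c$, apply $\pi_{c'}^{-1}$, read $w_{c'}$, and return by $\pi_{c'}$. This counts the earlier incoming edges and so determines the in-slot. The other direction is symmetric. Only indices, slots and counters are stored.

Let $\Sigma$ be the 0–1 matrix that sends each occupied out-slot to its partner, and let $\mathbb A$ average over fibers. Then $\|\Sigma\|\le1$ and $X^\circ=2\Lambda^3\mathbb A\Sigma\mathbb A$. Put $\lambda=\eta^2/(16\Lambda^7)$, and let $Q$ act within fibers as in (F3), with $2^k=L/\lambda$. As $d\le L$, we have $\|Q-\mathbb A\|\le\lambda$. The matrix

$$X^*=2\Lambda^3Q\Sigma Q$$

is accessible, with $16^k$ terms whose weights are $0$ or $2\Lambda^3/16^k$. It satisfies $\|X^*-X^\circ\|\le4\Lambda^3\lambda$.

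Since $x$ is constant on fibers, $X^*x-X^\circ x=(Q-\mathbb A)f$, where $f=2\Lambda^3\Sigma x$ has entries in $[0,2\Lambda^4]$. By Chebyshev's inequality, $X^*x$ exceeds $X^\circ x+\eta\mathbf 1$ on at most a fraction $\nu=(2\Lambda^4\lambda/\eta)^2$ of *each* fiber. Set these rows to zero. Likewise, set to zero the columns where $X^{*\top}y$ exceeds $X^{\circ\top}y+\eta\mathbf 1$. Both tests are routines, and the resulting $\hat X$ satisfies the last two inequalities in (6).

If a set $U$ occupies at most a fraction $\nu$ of each fiber, then $\|[\mathbf 1_U]\mathbb A\|\le\sqrt\nu$. Therefore

$$\|\hat X-X\|\le\eta/2+4\Lambda^3\lambda+2\Lambda^3\sqrt\nu\le\eta.$$

For an explicit $X$, round its entries directly, with $d=O(\log N)\le L$. All these operations then make no calls and fit in the scratch space. $\diamond$

**Proposition 3 (One elimination step)** *Let $X\ge0$ and vectors $x,y,\Delta$ be accessible, with $0\le\Delta\le1$, and put $z=y+X^\top y$. Suppose that*

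$$x,y\ge1/\Lambda,\qquad x,z,Xx\le\Lambda,\qquad [\Delta]Xx\le x/4,\qquad \Delta z\le y/4.$$

*With $O(\log\ell)$ more routines and $O(\ell\log\ell)$ more register bits, we obtain a matrix $X^+$, of the form produced by Proposition 2, such that*

$$\|X^+-\mathcal S(X,\Delta)\|\le\Lambda^9\eta,\qquad X^+x\le2(\mathbf 1+Xx),\qquad X^{+\top}y\le2z. \tag{7}$$

*Proof.* Let $Y_0=[\Delta]X$, $S_0=X$ and $k=\lceil\log\log(1/\eta)\rceil$. For $j<k$, apply Proposition 2 to $Y_j^2$ with the vectors $(x,z)$, and to $S_j+S_jY_j$ with the vectors $(x,y)$. Use the same lift for both, and call the results $Y_{j+1}$ and $S_{j+1}$. Set $X^+=S_k$.

Let $\gamma_j=2^{-j-2}$, $c_0=1$ and $c_{j+1}=(1+\gamma_j)c_j+\Lambda\eta$. Then $c_j\le2$ for $j\le k$. We claim that

$$Y_jx\le\gamma_jx,\quad Y_j^\top z\le\gamma_jz,\quad S_jx\le c_j(\mathbf 1+Xx),\quad S_j^\top y\le c_jz.$$

For $j=0$ this follows from the hypotheses, since $Y_0^\top z\le X^\top y/4\le z/4$. The inductive step follows from (6) and $\gamma_j^2+\Lambda\eta\le\gamma_{j+1}$. The same estimates bound the row and column sums of $Y_j^2$ and $S_j+S_jY_j$ by $4\Lambda^2$, so Proposition 2 applies at each step. This proves the last two inequalities in (7).

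For the first, put $\omega=\sqrt{z/x}$ and $\|Y\|_\omega=\|[\omega]Y[\omega]^{-1}\|$. This norm is within a factor $\Lambda^2$ of the spectral norm. The Schur test with $v=\sqrt{xz}$ gives $\|Y_j\|_\omega\le\gamma_j\le1/4$. Induction then gives $\|Y_j-Y_0^{2^j}\|_\omega\le2\Lambda^2\eta$.

Let $S_j^*=X\sum_{l<2^j}Y_0^l$. Since $\|X\|\le\Lambda^2$, we have $\|S_j^*\|_\omega\le2\Lambda^4$, and so

$$\|S_{j+1}-S_{j+1}^*\|_\omega\le(1+\gamma_j)\|S_j-S_j^*\|_\omega+5\Lambda^6\eta.$$

Thus $\|S_k-S_k^*\|_\omega\le10k\Lambda^6\eta$. The tail $\mathcal S(X,\Delta)-S_k^*$ has $\omega$-norm at most $2\Lambda^4\eta$. Converting to the spectral norm gives (7). $\diamond$

## 5 Analysis of One Stage

We now chain $T$ elimination steps. The outcome is that almost every node is either nearly eliminated or certified to have a large walk-sum.

**Proposition 4 (Elimination or certification)** *Let $M\ge0$ be a rational matrix on a set $\Omega$, given by $N^{O(1)}$ bits, with row and column sums at most $L^2$. Fix a constant $C$. In space $O(\log N\log\log N)$ we can compute a set $H\subseteq\Omega$ and a vector $q\in[0,1]^\Omega$, with dyadic entries of $O(\log N\log\log N)$ bits, such that:*

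*(i) $\sum_{u\notin H}q_u\le|\Omega|/L$.*

*(ii) Every $f\in[1,\infty]^\Omega$ with $Mf\le f$ satisfies $f\ge L$ on $H$.*

*(iii) The series $\sum_l(M[1-q])^l$ converges, and its entries are computable within $N^{-C}$ in the same space.*

The proof occupies the rest of this section.

### 5.1 The elimination rule

Obtain $X_0$ from $M$ by Proposition 2. We refer to elements of the lifts as *states*. Each state has a remaining fraction $p$, a scale $s$ and a mass $m$, all initially 1. In round $t=0,\dots,T-1$, define

$$x=ps,\qquad y=m/s,\qquad a=m+y\,(X_tx),\qquad b=m+x\,(X_t^\top y). \tag{8}$$

If we regard $[y]X_t[x]$ as a flow, then $a$ is mass plus outflow and $b$ is mass plus inflow. Each state takes exactly one action:

1. If $b>2^{10}a$, it *waits*: $m$ is multiplied by $2^{10}$.
2. Otherwise, if $a>2^7m$, it *grows*: $s$ is doubled.
3. Otherwise, it *shrinks*: $p$ is multiplied by $1-2^{-19}$.

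Let $\Delta=p_t-p_{t+1}$, and obtain $X_{t+1}$ from $X_t$ by Proposition 3, using the vectors $x,y$ of round $t$.

We check that this is permitted. Note that $y(\mathbf 1+X_tx)\le a$ and $xz\le b$. The vector $\Delta$ vanishes except at shrinking states. There $\Delta=2^{-19}p$, $a\le2^7m$ and $b\le2^{17}m$, so

$$\Delta\,(X_tx)\le\Delta a/y\le x/4,\qquad \Delta z\le\Delta b/x\le y/4.$$

Next, $x_{t+1}\le2x_t$ and $y_{t+1}\le(m_{t+1}/m_t)y_t$. Together with (7), these give

$$a_{t+1}\le5\,\frac{m_{t+1}}{m_t}\,a_t,\qquad b_{t+1}\le5\cdot2^{10}\,b_t. \tag{9}$$

Since $a_0,b_0\le2+L^2$, induction gives $a_t,b_t\le2^{14T}$ for $t\le T$. Also $2^{-T}\le x\le2^T$ and $y\ge2^{-T}$. The remaining hypotheses of Proposition 3 follow, and so does the bound $\|X_t\|\le\Lambda^2$.

The numbers $p,s,m$ are dyadic with $O(T)=O(\ell)$ bits, and $s$ is a power of 2. Every sparsification resets the format of the matrices, so the constants in the definition of a routine do not accumulate. We use $O(\ell\log\ell)$ routines and a register of $O(\log N+\ell^2\log\ell)$ bits. The total space is $O(\log N\log\log N)$.

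### 5.2 Accuracy

From now on all objects are lifted to the last set, and $\mathbb E$ is the uniform average over its states. Let $q_t(u)$ be the average of $p_t$ over the states above $u\in\Omega$, and put $E_t=\mathcal S(M,1-q_t)$. The lift of $M$ averages over these states at every step. Hence the lift of $E_t$ is $\mathcal S(M,1-p_t)$. We show that

$$\varrho(M[1-q_t])<1,\qquad \|X_t-E_t\|\le\Lambda^{19}\eta\qquad(0\le t\le T). \tag{10}$$

A step-by-step estimate would lose a power of $\Lambda$ in every round, so we use an exact identity. For $i\le k$, put

$$D_{ik}=[p_i-p_k],\qquad G_{ik}=(I-X_iD_{ik})X_k-X_i.$$

By (7), $\|G_{j,j+1}\|\le2\Lambda^{11}\eta$. Direct expansion gives

$$G_{jk}=(I-X_jD_{j,j+1})G_{j+1,k}+G_{j,j+1}(I+D_{j+1,k}X_k),$$

$$(I-X_iD_{ij})(I-X_jD_{j,j+1})=I-X_iD_{i,j+1}-G_{ij}D_{j,j+1}.$$

Multiply the first identity on the left by $I-X_iD_{ij}$, use the second, and sum over $j$. The sum telescopes to

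$$G_{ik}=\sum_{j=i}^{k-1}\Big\{(I-X_iD_{ij})G_{j,j+1}(I+D_{j+1,k}X_k)-G_{ij}D_{j,j+1}G_{j+1,k}\Big\}.$$

The first terms have total norm at most $8T\Lambda^{15}\eta\le\Lambda^{16}\eta/2$. Since $T\Lambda^{16}\eta\le1/2$, induction on $k-i$ gives $\|G_{ik}\|\le\Lambda^{16}\eta$.

Now put $D=[1-p_t]$ and $G=(I-MD)X_t-M$. As $\|X_0-M\|\le\eta$, we have $\|G\|\le2\Lambda^{16}\eta\le1/2$. Moreover,

$$(I-MD)(I+X_tD)=I+GD. \tag{11}$$

Let $v\ge0$ be a unit left Perron vector of $MD$. Then (11) gives

$$(1-\varrho(MD))\,v^\top(I+X_tD)v\ge1/2.$$

Since $X_t\ge0$, it follows that $\varrho(MD)<1$. On fiber-constant vectors $MD$ acts as $M[1-q_t]$, which proves the first claim in (10). Equation (11) also gives $\|(I-MD)^{-1}\|\le4\Lambda^2$. The second claim follows from $X_t-E_t=(I-MD)^{-1}G$.

### 5.3 Progress

*Few states wait often.* Total inflow equals total outflow, so $\mathbb Ea_t=\mathbb Eb_t$. A waiting state has $2^{10}a_t<b_t$. Thus (9) gives

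$$\mathbb Ea_{t+1}\le5(\mathbb Ea_t+\mathbb Eb_t)=10\,\mathbb Ea_t.$$

A state that waits at least $T/2$ times has $a_T\ge m_T\ge32^T$. The fraction of such states is therefore at most

$$(2+L^2)(10/32)^T\le L^{-2}. \tag{12}$$

*Few states grow without cause.* Growth is decided from $X_t$, which approximates $E_t$ only in spectral norm. We compare the scales with vectors on $\Omega$ defined from the exact matrices:

$$g_0=\mathbf 1,\qquad g_{t+1}=g_t+\tfrac1{16}E_t[q_t]g_t. \tag{13}$$

On the lift, $E_t[q_t]g_t=E_t[p_t]g_t$. Let $F_t$ be the set of states at which $s_j>g_j$ for some $j\le t$. Put $\beta_t=\mathbb E(b_t\mathbf 1_{F_t})$, so that $\beta_0=0$.

In round $t$, split $x=x'+x''$, where $x'=x\mathbf 1_{F_t}$. Then $x''\le p_tg_t$. A state in $F_{t+1}\setminus F_t$ must have grown in this round, and $g_{t+1}<2s_t$ there. At such a state,

$$y\,(E_tx'')\le16\,y\,g_{t+1}<32m.$$

Let $e=y\,((X_t-E_t)x'')$. At the same state, (8) gives $a\le33m+y\,(X_tx')+|e|$. Because the state grew, $a>2^7m$ and $b\le2^{10}a$. Consequently

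$$b\le2^{11}\big(y\,(X_tx')+|e|\big)\qquad\text{on }F_{t+1}\setminus F_t.$$

The average of $y\,(X_tx')$ is the average flow into $F_t$, which is at most $\beta_t$. By (10) and Cauchy–Schwarz, $\mathbb E|e|\le\Lambda^{21}\eta$. Using (9) we obtain

$$\beta_{t+1}\le2^{24}(\beta_t+\Lambda^{21}\eta).$$

As $b_T\ge1$, the fraction of states in $F_T$ is at most

$$\beta_T\le2^{25T}\Lambda^{21}\eta\le L^{-2}. \tag{14}$$

The two estimates explain the form of the rule. Waiting only when inflow far exceeds outflow controls the total mass. Growing only when it does not prevents errors from spreading quickly.

Put $g=(17/16)^{-T}g_T$. Consider a state outside the two exceptional sets. It shrinks at least $T/4$ times or grows at least $T/4$ times. In the first case $p_T\le e^{-2\ell}\le L^{-2}$. In the second, $g_T\ge s_T\ge2^{T/4}$, so $g\ge2^{T/8}\ge L+2$. Hence

$$\mathbb E\big(p_T\mathbf 1_{\{g<L+2\}}\big)\le3L^{-2}\le1/L. \tag{15}$$

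### 5.4 Restoring precision

We compute $q_t$ by enumerating the register. In the same way we compute the matrix $Z_t$ on $\Omega$ whose $(u,v)$ entry is the total weight of $X_t$ into the states above $v$, averaged over the states above $u$. This is the compression of $X_t$ to fiber-constant vectors, so $\|Z_t-E_t\|\le\Lambda^{19}\eta$.

On $\Omega$, put $D=[1-q_t]$, $Z=I+Z_tD$ and $K=I-Z(I-MD)$. Since $(I-MD)^{-1}=I+E_tD$, we have

$$K=(E_t-Z_t)D(I-MD),\qquad \|K\|\le1/2,\qquad (I-MD)^{-1}=\sum_{j\ge0}K^jZ.$$

Truncating after $O(\log N)$ terms gives any fixed inverse-polynomial accuracy. By (F1) and (F2), this takes space $O(\log N\log\log N)$. Taking $q=q_T$ proves (iii).

We likewise obtain every $E_t=(I-MD)^{-1}M$. The vector $g_T$ is a product of $T$ matrices of norm at most $\Lambda^2$, applied to $\mathbf 1$, and $\Lambda^{2T}=N^{O(1)}$. So in the same space we can compute a vector $\tilde g$ within 1 of $g$ in every entry. Let $H=\{u:\tilde g_u\ge L+1\}$. Outside $H$ we have $g<L+2$, so (15) proves (i).

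Finally, suppose that $f\ge1$ and $Mf\le f$. Proposition 1(ii) gives $E_t[q_t]f\le f$, and then (13) gives $g\le f$. As $g\ge L$ on $H$, this proves (ii). $\diamond$

## 6 Walk-Sums in Small Space

We first assemble the stages and apply the result to walk-summable models. We then consider models just outside this class.

### 6.1 Bounded walk-sums

We can now prove our main result.

**Proposition 5 (Walk-sums in small space)** *There is a deterministic algorithm which, given a rational square matrix $R$, an integer $\Gamma\ge1$ and a rational $\varepsilon>0$, halts within the space bound (1) and outputs a matrix $\hat P$ with the following property. If $\phi_j\le\Gamma$ for every node $j$ reachable from $i$, including $i$ itself, then*

$$\sum_j\big|\hat P_{ij}-\rho(\mathcal W_{i\to j})\big|\le\varepsilon.$$

*Proof.* Write $R=R_+-R_-$, with $R_++R_-=\bar R$, and set

$$A=\begin{pmatrix}R_+&R_-\\R_-&R_+\end{pmatrix}.$$

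The two upper blocks of $A^l$ have sum $\bar R^l$ and difference $R^l$. It therefore suffices to treat a matrix $A\ge0$. We let $n$ and $\phi$ refer to $A$, and may assume $n\le N$.

Let $V_0$ be the set of nodes $i$ that satisfy the hypothesis. No edge leaves $V_0$. Put $W=\mathcal S(A,\mathbf 1)$ and $\zeta=N^{-5}$. Start with $E=\min(A,\Gamma)$, taken entrywise, and $\theta=r=\mathbf 1$. After $k$ stages we will have:

- **(a)** $0\le E\le\Gamma$, $0\le\theta\le1$, $1\le r\le\min(\phi,\Gamma)$, and $E[\theta]\phi\le\phi$.
- **(b)** No edge of $E$ leaves $V_0$. On $V_0\times V_0$, the matrix $W-\mathcal S(E,\theta)$ is non-negative, with row sums at most $k\Gamma^2\zeta$.
- **(c)** $\Phi=\sum_i\theta_i/r_i$ is at most $n(5/L)^k$.

These hold for $k=0$. If $\Phi=0$, a stage does nothing. Otherwise it proceeds as follows.

*Copying.* Put $B=[r]^{-1}E[\theta r]$. Make

$$n_i=\max\{1,\lceil n\theta_i/(r_i\Phi)\rceil\}$$

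copies of node $i$, which is at most $2n$ copies in all. For copies $u$ of $i$ and $v$ of $j$, set $\hat B_{uv}=B_{ij}/n_j$ and $f_u=\phi_i/r_i$. By (a), $f\ge1$ and $\hat Bf\le f$. The vector $f$ is used only in the analysis.

Let $H_0$ consist of the copies whose row sum in $\hat B$ exceeds $L$. Then $f\ge L$ on $H_0$. Remove these copies. In the remaining matrix, at most $2n/L$ copies have column sum above $L^2$. Remove those too, and let $M$ be the restriction of $\hat B$ to the set $\Omega$ that is left.

*Updating $\theta$ and $r$.* Apply Proposition 4 to $M$, and extend $q$ by 1 outside $\Omega$. Let $\bar q_i$ be the average of $q$ over the copies of $i$, and set $\theta^+=\theta\bar q$.

Call $i$ *certified* if it has a copy in $H_0\cup H$. In that case $\phi_i\ge Lr_i$. If $Lr_i\le\Gamma$, set $r_i^+=Lr_i$. If not, then $i\notin V_0$, and we reset $\theta_i^+=0$. All other entries of $r$ are unchanged.

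Certified nodes contribute at most $\Phi/L$ to the new potential. The other nodes contribute at most

$$\frac\Phi n\sum_{i\text{ not certified}}n_i\bar q_i\le\frac\Phi n\Big(\frac{2n}L+\frac{2n}L\Big)=\frac{4\Phi}L.$$

This proves (c).

*Updating $E$.* Put $d=\theta(1-\bar q)$ and $D=[1-q]$, and pad $M$ with zeros. Since $D$ vanishes outside $\Omega$,

$$\sum_l(\hat BD)^l=I+\hat BD\sum_l(MD)^l.$$

On vectors that are constant over the copies of each node, $\hat BD$ acts as $B[1-\bar q]$. Moreover,

$$\mathcal S(E,d)=[r]\sum_l(B[1-\bar q])^l\,[r]^{-1}E.$$

The entries of $\hat B$, $r$, $1/r$ and $E$ are at most $\Gamma^2$. Proposition 4(iii) thus gives $\mathcal S(E,d)$ to any fixed inverse-polynomial accuracy. Let $E^+\ge0$ approximate $\min(\mathcal S(E,d),\Gamma)$ *from below*, with $O(\log N)$-bit entries and entrywise error at most $\zeta/n$.

Proposition 1(ii) proves (a). Approximation from below creates no edge leaving $V_0$. On $V_0\times V_0$ we have $\mathcal S(E,d)\le W\le\Gamma$, so the cap has no effect. There, Proposition 1(i) gives

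$$\mathcal S(\mathcal S(E,d),\theta^+)=\mathcal S(E,\theta).$$

The rows of $I+W$ in $V_0$ sum to at most $\Gamma$. By Proposition 1(iii), passing to $E^+$ loses at most $\Gamma^2\zeta$ in each of them. This proves (b).

*Termination and space.* By (a) and (c), after $k=O(\ell)$ stages every $\theta_i$ is at most $\Gamma\Phi\le\zeta$. On $V_0$, the matrix $\mathcal S(E,\theta)-E=E[\theta]\mathcal S(E,\theta)$ then has row sums at most $\Gamma^2\zeta$. The output $I+E$ has error at most $(k+1)\Gamma^2\zeta\le\varepsilon$ in each row of $V_0$.

The entries of $r$ are integers bounded by $\Gamma$, the matrix $E$ is rounded at each stage, and the entries of $\theta$ gain $O(\log N\log\log N)$ bits per stage. All descriptions therefore have length $N^{O(1)}$. Each stage takes space $O(\log N\log\log N)$, and (F1) gives (1). $\diamond$

**Proposition 6 (Inference, spectral radius and reachability)** *Suppose that the input length, $1/\delta$ and $1/\varepsilon$ are $n^{O(1)}$. Each of the following can be computed deterministically in space $O(\log^{3/2}n\log\log n)$:*

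*(i) The means, the covariances and $\log\det J$, within $\varepsilon$, of a normalized Gauss-Markov model with $\varrho(\bar R)\le1-\delta$ and $\|h\|_\infty\le n^{O(1)}$.*

*(ii) The spectral radius, within $\varepsilon$, of a symmetric matrix with entries in $[0,1]$.*

*(iii) The exact number of walks from a source to each node of a directed graph, provided that a given polynomial in $n$ bounds the number of walks starting at the source.*

*Proof.* (i) Proposition 5 with $\Gamma=\lceil n/\delta\rceil$ gives $P$, and hence $Ph$. It also evaluates the integrand in

$$\log\det J=-\int_0^1\operatorname{tr}\big(R(I-tR)^{-1}\big)\,dt.$$

The derivative of the integrand is at most $n/\delta^2$ in absolute value, so a Riemann sum with polynomially many terms suffices.

(ii) Call the matrix $A$, and assume $\varepsilon\le1$. For $t=\varepsilon,2\varepsilon,\dots$, run the algorithm on $A/t$ with $\Gamma=\lceil3n^2/\varepsilon\rceil$ and accuracy $\varepsilon/(4n)$. Let $v=\hat P\mathbf 1$, and stop when $v>0$ and $Av<tv$. This test certifies that $\varrho(A)<t$. For the first $t\ge\varrho(A)+\varepsilon$ we have $\phi\le\Gamma$ and $\phi-A\phi/t=\mathbf 1$, so the test succeeds. The error is at most $2\varepsilon$, and we rescale $\varepsilon$.

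(iii) A node reachable from the source starts no more walks than the source does. Apply Proposition 5 to the adjacency matrix with $\varepsilon=1/3$, and round. $\diamond$

Part (ii) shows that walk-summability itself can be tested in this space, up to an inverse-polynomial margin. Part (iii) applies to the configuration graph of a nondeterministic logarithmic-space machine that has polynomially many computation paths from its start to each configuration. Such machines define the class ReachFewL, which equals the reach-unambiguous class ReachUL [9]. Hence

$$\mathrm{ReachUL}=\mathrm{ReachFewL}\subseteq\mathrm{DSPACE}(\log^{3/2}n\,\log\log n).$$

This improves the theorem of [8] and narrows the gap between classical and quantum space for the problem of [10].

### 6.2 Models that are not walk-summable

Absolute convergence lets us work with non-negative matrices, whose edges can be counted and assigned to slots. The following example shows that relaxing it even slightly leads to the general inversion problem.

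*Example 2.* Let $J=I-R$ be any normalized model with $\lambda_{\min}(J)\ge\delta$. For rational $0<c<1$, put $\nu=1-c^2$ and attach a leaf to each node:

$$J'=\begin{pmatrix}\nu J+c^2I&-cI\\-cI&I\end{pmatrix}.$$

This model is normalized, and its original variables have covariance $P/\nu$. Each leaf is $c$ times its neighbor plus independent unit noise, so $\|J'^{-1}\|\le1+2/(\nu\delta)$. Also $\varrho(\bar R')\le c+\nu n\le1+\nu n$. We may take $\nu$ to be any inverse polynomial.

Thus an extension of Proposition 6(i) to polynomially conditioned models with $\varrho(\bar R)\le1+1/n$ would cover all polynomially conditioned normalized models. Inversion of polynomially conditioned positive definite matrices is complete for unitary quantum logarithmic space [19, 20]. We know of no classical space bound for it with an exponent below 2.

## 7 Conclusion

We have shown that polynomially bounded absolute walk-sums suffice for evaluation, to inverse-polynomial accuracy, in space $O(\log^{3/2}n\log\log n)$. In Gaussian models that are walk-summable with an inverse-polynomial margin, this recovers the true variances, including the walks that loopy belief propagation omits. No diagonal dominance, symmetry or known rescaling is needed for the general result.

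We have not shown that these problems lie in randomized logarithmic space, which would say that a single random walker suffices. We also do not know whether our space bound can be combined with polynomial time.
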